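# The Symmetries of Three-Layer ReLU Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the generic parameter fibers of all three-layer ReLU networks with input dimension $d\ge2$ and first-layer width $n_1\ge2$. This removes the bottleneck hypothesis $n_1\le d$ from the characterization of Gegenfurtner, Grillo and Montúfar. Each fiber is a finite union of explicit semi-algebraic sets. For $n_1\le 2d-2$, we solve their equations in closed form when no neuron is hidden, dead or linear, and find symmetries that cannot occur under a bottleneck. We decide functional equivalence of generic parameters in time $2^{O(n_1-d)}$ times a polynomial. The problem is coNP-complete, and the exponent has optimal order under the Exponential Time Hypothesis. Finally, deciding whether a generic fiber is trivial is coNP-hard already for $n_1=d+1$.

## 1 Introduction

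The function computed by a neural network need not determine its weights. The parameters that compute a given function form its *fiber*. Every fiber of a ReLU network is closed under reordering neurons and rescaling them by positive factors, and a parameter is *identifiable* if these operations produce its whole fiber.

For two hidden layers, Gegenfurtner, Grillo and Montúfar (2026), cited below as GGM, determined the generic fibers when the first hidden layer is no wider than the input. Their criterion for non-identifiability is a sign condition on the second-layer matrix $[W^{(2)},b^{(2)}]$: it has a negative row, it has a positive row, or it is positive in one weight column and negative elsewhere. They also obtained a polynomial-time test for functional equivalence.

Their analysis uses the fact that such a first layer maps onto an orthant. For a wider layer, the image is a union of possibly exponentially many polyhedra. GGM leave the fibers of these networks open. They also expect equivalence to be coNP-hard for generic wide networks, and note that a proof needs an efficient deterministic perturbation into generic position.

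We address both questions by working in input space. The zero set of a second-layer neuron may have several connected components, which we call *sheets*. The function determines the sheets and, up to scale, the preactivation near each of them. Its fiber records the ways of assembling these local pieces into neurons.

### 1.1 Our Contributions

1. **Fibers for all widths:** We give explicit equations and inequalities for the generic fibers of every architecture $(d,n_1,n_2,m)$ with $d,n_1\ge2$ (Theorem 5). Outside a proper algebraic set, they characterize identifiability among all parameters, generic or not (Theorem 7).

2. **Symmetries beyond the bottleneck:** For $n_1\le2d-2$, we compute the fibers of non-hiding parameters without dead or linear neurons (Proposition 8). This gives a five-part identifiability criterion, valid unless a hidden hyperplane separates the active inputs. For $n_1\le d$ it becomes the criterion of GGM (Theorem 9).

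3. **Complexity of equivalence:** We decide equivalence of generic parameters in time exponential only in $n_1-d$ (Theorem 11). We supply the perturbation sought by GGM and deduce coNP-completeness and a matching conditional lower bound (Theorem 12).

4. **Complexity of identifiability:** Identifiability among generic parameters is coNP-hard for the architectures $(3,4,n_2,1)$ (Theorem 13). Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable criterion extends even one neuron past the bottleneck.

### 1.2 Related Work

Symmetries of shallow networks are classified by Petzka et al. (2020) and Ramakrishnan (2026). For deep networks, Phuong and Lampert (2020), Rolnick and Kording (2020), Bona-Pellissier et al. (2023) and Grillo and Montúfar (2026) give sufficient conditions for identifiability. Grigsby et al. (2023) list sources of redundancy, including neurons that are never active together, which is our first condition in Theorem 9. Zhang and Bölcskei (2026) relate equivalent networks through Łukasiewicz logic. Our concern is the fiber inside a fixed architecture.

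The closest work is GGM. We adapt their use of gradient jumps together with one reference region, and their translation of a hidden hyperplane. Distinguishing two layers by the way their boundaries bend goes back to Rolnick and Kording (2020) and Phuong and Lampert (2020). Our Lemma 15 is a case of a lemma of Grillo and Montúfar (2026).

Without genericity, equivalence is coNP-complete for two hidden layers (Stargalla et al., 2025). Enumeration decides it in polynomial time for fixed $d$, and Froese et al. (2026) prove lower bounds in $d$. Soltanalian (2026) shows that verification on a box stays hard under random parameter noise. Our reduction is deterministic and concerns all of $\mathbb R^d$. It moves an instance toward one explicit generic point, following Emiris and Canny (1995).

## 2 Preliminaries

**ReLU networks.** Fix $\mathcal A=(d,n_1,n_2,m)$ with $d,n_1\ge2$, and put $k=\max\{n_1-d,0\}$. A parameter $\theta\in\Theta_{\mathcal A}$ defines
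$$
\ell_i(x)=\langle a_i,x\rangle+t_i,\qquad
z_j=\sum_{i\in[n_1]}w_{ji}[\ell_i]_++b_j,\qquad
f_\theta=\sum_{j\in[n_2]}v_j[z_j]_++c .
$$
The $a_i$ are the rows of $W^{(1)}$, the $w_{ji}$ are the entries of $W^{(2)}$, and the $v_j$ are the columns of $W^{(3)}$. The functions $\ell_i$ and $z_j$ are the *preactivations*. We write
$$H_i=\{\ell_i=0\},\qquad H_i^+=\{\ell_i\ge0\},\qquad B_j=\{z_j=0\}.$$
Primes refer to a second parameter $\eta$.

**Fibers and symmetries.** The fiber of $\theta$ is $\mathcal S(\theta)=\{\eta\in\Theta_{\mathcal A}: f_\eta=f_\theta\}$. We write $\eta\sim\theta$ if the two differ by permutations and positive rescalings of hidden neurons. We call $\theta$ *identifiable* if $\eta\sim\theta$ for all $\eta\in\mathcal S(\theta)$.

**Arrangements and nodes.** Let $n_1\ge d$. A first layer is in *general position* if any $d$ normals are independent and no $d+1$ hyperplanes meet. Its closed cells of dimensions $d$, $1$ and $0$ are its *regions*, *edges* and *vertices*. A *node* is a vertex or an unbounded edge.

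For a function $g$ that is affine on each region, $g(q)$ denotes its value at a vertex $q$, or its outward slope along an unbounded edge $q$. Regions are pointed polyhedra. Hence $g\ge0$ on a region exactly when $g(q)\ge0$ at all its nodes.

**Piecewise linear functions.** If $g$ is affine near $x$, then $g^x$ denotes that affine map. Otherwise $x$ is a *breakpoint*. A function is *shallow* if it is an affine map plus a finite sum $\sum_H\gamma_H|\ell_H|$, where the $\ell_H$ define distinct hyperplanes. It is *shallow at $x$* if it agrees with a shallow function near $x$.

## 3 Polyhedral Geometry of Three-Layer Networks

Proofs for this section are in Appendix A.

**Definition 1.** A parameter is *generic* if it satisfies the following conditions.

- **(G1)** For every $j$ and all disjoint $I,S\subseteq[n_1]$ with $|I|<d$ and $S\neq\emptyset$, the vectors $a_i$ $(i\in I)$ and $\sum_{i\in S}w_{ji}a_i$ are linearly independent.
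- **(G2)** For every $x$, the vectors $a_i$ with $\ell_i(x)=0$, together with the vectors $\sum_{i:\ell_i(x)>0}w_{ji}a_i$ with $z_j(x)=0$, are linearly independent.
- **(G3)** $\sum_{j\in J}\sum_{i\in S}w_{ji}v_ja_i^\top\ne0$ for all nonempty $J,S$. If $m\ge2$, no two $v_j$ are parallel.

We denote the generic parameters by $\tilde\Theta_{\mathcal A}$ and the *generic fiber* by $\tilde{\mathcal S}(\theta)=\mathcal S(\theta)\cap\tilde\Theta_{\mathcal A}$.

These conditions hold outside a proper algebraic set (Lemma 16). They imply that all $w_{ji}$ and $v_j$ are nonzero. Condition (G2) expresses supertransversality in terms of normals. For $n_1\le d$, the other two follow from the rank conditions of GGM, so their generic parameters are included.

**Sheets and visibility.** A *sheet* is a connected component $\Gamma$ of some $B_j$. We then write $z_\Gamma,v_\Gamma,w_{\Gamma i}$ for $z_j,v_j,w_{ji}$, and set
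$$C_\Gamma=\{i: H_i\cap\Gamma\neq\emptyset\}.$$
The *active set* is $X=\{x:\max_jz_j(x)\ge0\}$. A hyperplane $H_i$ is *visible* if it meets $X$, and *hidden* otherwise. A hidden hyperplane is a *wall* if $X$ has points on both sides of it. A parameter is *non-hiding* if all its hyperplanes are visible.

**Lemma 2.** *Let $\theta$ be generic. Then $f_\theta$ is constant if and only if $X=\emptyset$. Otherwise, the directions along which $f_\theta$ is everywhere constant form the space $\ker W^{(1)}$.*

If $n_1<d$, all generic parameters of a nonconstant function therefore factor through the same $n_1$-dimensional quotient. Passing to this quotient, we assume $n_1\ge d$ unless stated otherwise. A generic first layer is then in general position.

**Theorem 3.** *Generic parameters $\theta,\eta$ with $f_\theta=f_\eta$ have the same active set, the same visible hyperplanes and the same sheets. If a sheet $\Gamma$ belongs to neuron $j$ of $\theta$ and neuron $j'$ of $\eta$, then there is $\lambda\ne0$ with*
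$$z'_{j'}=\lambda z_j\ \text{ near }\Gamma,\qquad v_j=|\lambda|\,v'_{j'} .$$

## 4 Fibers for Arbitrary Widths

Proofs for this section are in Appendix B. If $\theta$ is generic and $f_\theta$ is constant, Lemma 2 shows that the generic fiber consists of the generic $\eta$ with $c'=c$ and all $z'_j$ negative. For the description below, let $\theta$ be generic with $f_\theta$ nonconstant, scaled so that $\|v_j\|=1$.

### 4.1 Types

We first record the discrete choices left open by Theorem 3.

**Definition 4.** A *type* $\delta$ consists of the following data.

1. A sign $\varepsilon_i$ for each visible $H_i$, and a locally constant function $\sigma_i\colon X\to\{\pm1\}$ for each hidden $H_i$. For visible $H_i$, we put $\sigma_i=\varepsilon_i\operatorname{sign}\ell_i$.
2. A neuron $\pi(\Gamma)\in[n_2]$ and a sign $o_\Gamma$ for each sheet. Sheets assigned to the same neuron must be disjoint.
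3. For each $j$, a locally constant $\{\pm1\}$-valued function $s_j$ on the complement of the sheets assigned to $j$. It must equal $-1$ outside $X$, and $o_\Gamma\operatorname{sign}z_\Gamma$ near each of these sheets $\Gamma$.

All the sets involved have finitely many components, so there are finitely many types.

### 4.2 Explicit Description of the Fibers

Choose a point $x_\Gamma$ on each sheet and a point $x_i\in H_i\cap X$ on each visible hyperplane, with only one preactivation vanishing at each. Choose $x_0\in X$ at which none vanishes. Such points exist by Lemma 14. Given a type and $x\in X$, set
$$\zeta_{j,x}=\sum_{i:\,\sigma_i(x)=1}w'_{ji}\ell'_i+b'_j .$$

Let $K_\delta$ be the set of parameters $\eta$, with first layer in general position and all $\|v'_j\|=1$, that satisfy the following conditions.

- **(K1)** *First layer.* If $H_i$ is visible, then $\ell'_i=\varepsilon_i\ell_i$. If $H_i$ is hidden, then $\sigma_i\ell_i'>0$ on $X$.
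- **(K2)** *Sheets.* For each sheet $\Gamma$, with $j=\pi(\Gamma)$,
$$v'_j=v_\Gamma,\qquad w'_{ji}=o_\Gamma w_{\Gamma i}\ \ (i\in C_\Gamma),\qquad \zeta_{j,x_\Gamma}=o_\Gamma z_\Gamma^{x_\Gamma}.$$
- **(K3)** *Gradient jumps.* For each visible $H_i$,
$$\sum_{j:\,s_j(x_i)=1}w'_{ji}v'_j=\sum_{j:\,z_j(x_i)>0}w_{ji}v_j .$$
- **(K4)** *Base map.* $\sum_{j:\,s_j(x_0)=1}v'_j\zeta_{j,x_0}+c'=f_\theta^{x_0}$.
- **(K5)** *Signs.* $s_j(q)\,z'_j(q)\ge0$ for every $j$ and every node $q$ of $\eta$.

For an unbounded edge, $s_j(q)$ means the value far out on the edge. The type fixes all these signs. A node on a new hidden hyperplane lies outside $X$ and has sign $-1$. Every other node is a vertex, or an end of a line, of the visible arrangement. The nodes are given by Cramer's rule, so $K_\delta$ is semi-algebraic. The equations in (K1)–(K4) are affine in each layer separately.

**Theorem 5.** *For all $d,n_1\ge2$ and all $n_2,m$, each $K_\delta$ is contained in $\mathcal S(\theta)$, and*
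$$\tilde{\mathcal S}(\theta)/{\sim}\ =\ \bigcup_\delta\,\bigl(K_\delta\cap\tilde\Theta_{\mathcal A}\bigr)/{\sim}.$$

**Corollary 6.** *Suppose that $\theta$ is non-hiding. If every $z_j$ changes sign, each $K_\delta$ is a convex polyhedron. If $m=1$, each $K_\delta$ is a finite union of convex polyhedra.*

*Proof.* Condition (K1) fixes the first layer and hence the nodes. Once the $v'_j$ are fixed, the remaining conditions are linear. For $m=1$, there are finitely many choices $v'_j=\pm1$.

Now suppose that every $z_j$ changes sign. If $m\ge2$ and $K_\delta\neq\emptyset$, then (G3) and (K2) send sheets of different neurons to different neurons. Thus $\pi$ is onto and (K2) fixes every $v'_j$. For $m=1$, we adopt the convention that the signs $v'_j$ of neurons outside the image of $\pi$ are part of the type. This does not affect Theorem 5. ∎

A dimension count extends the conclusion to nongeneric competitors.

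**Theorem 7.** *For $\theta$ outside a proper algebraic subset of $\Theta_{\mathcal A}$, the following hold.*

1. *$\theta$ is identifiable if and only if $\tilde{\mathcal S}(\theta)$ is a single class.*
2. *If some $z_j$ has constant sign, or some hidden hyperplane is not a wall, then $\theta$ is not identifiable.*
3. *Otherwise, $\theta$ is identifiable if and only if every point of every $K_\delta$ is equivalent to $\theta$.*

Without walls, the last test consists of finitely many linear programs: each polyhedron must be empty or consist of one relabeling of $\theta$.

## 5 Symmetries Beyond the Bottleneck

For $n_1\le2d-2$, each sheet misses fewer than $d$ hyperplanes, which allows us to solve the equations. Proofs are in Appendix C. Define
$$J_i=\{j: B_j\cap H_i^+=\emptyset\}.$$

**The Continuous Symmetry.** For $j\in J_i$, a small change of $w_{ji}$ does not move $B_j$. If $z_j$ is negative on $H_i^+$, the change has no effect. If $z_j$ is positive there, it adds a multiple of $v_j[\ell_i]_+$ to the output. Several such changes can cancel even though every neuron involved is nonlinear.

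**The Discrete Symmetry.** Negating $z_j$ subtracts $v_jz_j$ from the output. The weights just described can compensate for this term, one first-layer neuron at a time. No linear neuron is needed.

To combine the two, let $F\subseteq[n_2]$. Put $o_j=-1$ for $j\in F$ and $o_j=1$ otherwise, and let
$$J_i^F=\{j: o_jz_j>0\text{ on }H_i^+\}\subseteq J_i.$$
For a matrix $u$ with $u_{ji}=0$ whenever $j\notin J_i$, let $\theta_{F,u}$ have the first layer and output weights of $\theta$, with
$$z'_j=o_jz_j+\sum_iu_{ji}[\ell_i]_+,\qquad c'=c+\sum_{j\in F}b_jv_j .$$
Let $Q_F$ be the polyhedron of those $u$ for which
$$\sum_{j\in J_i^F}u_{ji}v_j=\sum_{j\in F}w_{ji}v_j\quad\text{for all }i,\tag{1}$$
$$o_j\,z_j(q)\,z'_j(q)\ge0\quad\text{for all }j\text{ and all nodes }q.\tag{2}$$

**Proposition 8.** *Let $n_1\le2d-2$, and let $\theta$ be generic and non-hiding. Assume that every $z_j$ changes sign and that the numbers $\|v_j\|\,|b_j|$ are nonzero and distinct. Then the parameters $\theta_{F,u}$ with $u\in Q_F$ lie in $\mathcal S(\theta)$ and are pairwise inequivalent. Every element of $\tilde{\mathcal S}(\theta)$ is equivalent to one of them. Moreover,*
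$$\dim Q_\emptyset=\sum_i\bigl(|J_i|-\operatorname{rank}\{v_j:j\in J_i^\emptyset\}\bigr).$$

**Characterization of Identifiability.** Together with Theorem 7, this yields the following criterion.

**Theorem 9.** *Let $2\le n_1\le2d-2$. Outside a proper algebraic set, a parameter without walls is non-identifiable if and only if one of the following holds.*

1. *Some $z_j$ is negative on some $H_i^+$.*
2. *Some $z_j$ is positive everywhere.*
3. *Some $H_i$ is hidden.*
4. *For some $i$, more than $m$ of the $z_j$ are positive on $H_i^+$.*
5. *Conditions 1–4 fail, $|J_i|=m$ for all $i$, and there is a nonempty $F$, disjoint from all $J_i$, for which the unique solution of (1) satisfies (2).*

Conditions 1–4 depend only on the signs of the numbers $z_j(q)$. These play the role of the entries of $[W^{(2)},b^{(2)}]$.

For $n_1\le d$, the first layer maps each $H_i^+$ onto the whole orthant, and it maps $\{\ell_i\le0\}$ and $H_i$ onto the same face. Hence there are no walls. Conditions 1 and 2 say that $[W^{(2)},b^{(2)}]$ has a negative or a positive row. If both fail, every $J_i$ is empty, so conditions 4 and 5 fail. Condition 3 then says that column $i$ is positive and all other entries are negative. This is the criterion of GGM.

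A single row of $W^{(2)}$ with at least $k+2$ positive entries rules out hidden hyperplanes, and therefore walls (Lemma 18). The hypothesis on walls cannot be dropped.

**Example 10.** In architecture $(3,4,1,1)$, take
$$\ell_1=x_1,\quad\ell_2=x_2,\quad\ell_3=x_3,\quad\ell_4=x_1+x_2-x_3-1,\tag{3}$$
and let $f=[z]_+$ with $z=3[\ell_1]_++[\ell_2]_+-2[\ell_3]_+-2[\ell_4]_+-2$. For all nearby parameters $H_1$ is a wall, and almost all of them are identifiable.

## 6 Complexity of Equivalence and Identifiability

Inputs are rational, have bit size $N$, and are promised to be generic. ETH denotes the Exponential Time Hypothesis. Proofs are in Appendix D.

**Theorem 11.** *For generic $\theta,\eta$ in any architecture with $d,n_1\ge2$, one can decide whether $f_\theta=f_\eta$ in time $2^{O(k)}\operatorname{poly}(N)$. In particular, the problem is solvable in polynomial time for $n_1\le d+O(\log N)$.*

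*Proof sketch.* A neuron with at least $k+2$ weights of each sign has a single sheet. Otherwise, one side of its zero set is a union of at most $2^{k+1}$ convex sets. This lets us find all sheets and compare the networks at one point of each. ∎

**Theorem 12.** *Functional equivalence of generic parameters is coNP-complete, already for $n_2=m=1$. Under ETH, it cannot be decided in time $2^{o(k)}\operatorname{poly}(N)$, nor in time $\varphi(d)N^{o(d)}$ for any function $\varphi$. The same holds for genericity in the sense of GGM.*

The search over $F$ in Theorem 9 can encode Subset Sum.

**Theorem 13.** *Given a generic non-hiding parameter $\theta$ of architecture $(3,4,n_2,1)$, it is coNP-hard to decide whether $\tilde{\mathcal S}(\theta)$ is a single class.*

## 7 Conclusion, Limitations, and Outlook

Sheets give a description of generic three-layer fibers that does not need a bottleneck. The two associated decision problems behave differently once the bottleneck is removed. Equivalence remains tractable for logarithmically many extra neurons, whereas identifiability becomes hard with the first.

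The number of types can be exponential. For parameters with walls, our criterion is an explicit polynomial system that we have not solved in closed form. The exceptional set in Theorems 7 and 9 comes from a dimension count and is not explicit, so Theorem 13 concerns generic competitors only. We do not treat nongeneric fibers or deeper networks. Extending Theorem 3 to three hidden layers would be a first step toward the latter.

## A Polyhedral Geometry of Three-Layer Networks

### A.1 Local Structure

A *panel* is a nonempty set $R\cap B_j$, where $R$ is a region of the first layer.

**Lemma 14.** *Let $\theta$ be generic.*

1. *If $z_j(x)=0$, then $z_j$ takes both signs arbitrarily near $x$, even within the intersection of the hyperplanes through $x$.*
2. *The set where at least $r$ preactivations vanish has dimension at most $d-r$.*
3. *A panel $R\cap B_j$ is a pointed polyhedron of dimension $d-1$ with relative interior $\operatorname{int}R\cap B_j$. Its vertices lie in the relative interiors of edges.*
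4. *The breakpoint set of $f_\theta$ is $\bigcup_jB_j\cup\bigcup_i(H_i\cap X)$.*

*Proof.* Let $I$ and $J$ index the first- and second-layer preactivations vanishing at $x$. By (G2), the $\ell_i$ for $i\in I$ and the affine functions $p_j=\sum_{i:\ell_i(x)>0}w_{ji}\ell_i+b_j$ for $j\in J$ are part of a coordinate system. Near $x$,
$$z_j=p_j+\sum_{i\in I}w_{ji}[\ell_i]_+\qquad(j\in J).\tag{4}$$
This gives parts 1 and 2. It also shows that $B_j$ meets the interior of every region containing $x$. A panel is thus a hyperplane section through the interior of a pointed polyhedron. By part 1, it contains no vertex of that polyhedron. This gives part 3.

The function $f_\theta$ is locally affine off the set in part 4. The points of that set where only one preactivation vanishes are dense in it, by parts 1 and 2. At such a point, the nonlinear term of $f_\theta$ is either $v_j[z_j]_+$ or $\bigl(\sum_{j:z_j(x)>0}w_{ji}v_j\bigr)[\ell_i]_+$. Both coefficients are nonzero by (G3). Since the breakpoint set is closed, part 4 follows. ∎

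A *bending point* is a point where exactly one $\ell_i$ and exactly one $z_j$ vanish.

**Lemma 15.** *Let $\theta$ be generic. If all preactivations vanishing at $x$ belong to one layer, then $f_\theta$ is shallow at $x$. At a bending point $x\in H_i\cap B_j$, it is not shallow, and the function determines $B_j$ near $x$.*

*Proof.* The first claim is immediate. By (4), near a bending point $B_j$ consists of two half-hyperplanes. They are not coplanar with each other, since $w_{ji}\ne0$, nor with $H_i$. The rest of the local breakpoint set is one or both halves of $H_i$. This is not a union of hyperplanes, so $f_\theta$ is not shallow at $x$.

If another second-layer neuron is active at $x$, there are four halves, and those in $H_i$ are the only coplanar pair. Otherwise there are three halves, and locally $f_\theta=v_j[z_j]_++c$. The function is constant on exactly one of the three sectors, whose boundary is $B_j$. ∎

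*Proof of Lemma 2.* Restricting to the row space of $W^{(1)}$ preserves genericity, so assume $n_1\ge d$. If $X=\emptyset$, then $f_\theta=c$.

Suppose $X\neq\emptyset$. A direction of constancy preserves the breakpoint set, so it is parallel to all panels and all visible hyperplanes. If there is a panel, then at one of its vertices it meets $d-1$ visible hyperplanes, and these $d$ normals are independent by (G2). If there is no panel, then $X=\mathbb R^d$ and every hyperplane is visible. In both cases the direction is zero. ∎

### A.2 Rigidity of Sheets

*Proof of Theorem 3.* Let $Z$ be the set where three or more preactivations of $\theta$, or three or more of $\eta$, vanish. Then $\dim Z\le d-3$.

*Panels.* A panel $P$ of $\theta$ is pointed and has dimension $d-1\ge1$, so it has a facet. A point of this facet outside $Z$ is a bending point of $\theta$. By Lemma 15, it is also one of $\eta$, and some panel $P'$ of $\eta$ overlaps $P$ in dimension $d-1$.

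If $P\ne P'$, the relative boundary of one meets the relative interior of the other in a set of dimension $d-2$. A point of this set outside $Z$ is a bending point for one parameter and lies on no hyperplane of the other. This contradicts Lemma 15. By symmetry, the parameters have the same panels.

*Visible hyperplanes.* By Lemma 14, these are exactly the hyperplanes containing a $(d-1)$-dimensional set of breakpoints that lie on no panel. Hence they also agree.

*Sheets.* Fix $x\in B_j$. It lies on a panel of both parameters, so all their hyperplanes through $x$ are visible. They therefore cut a small ball around $x$ into the same orthants.

Each orthant $O$ contains part of a panel of $B_j$, which is also a panel of some neuron $j'_O$ of $\eta$. On $O$, the two preactivations are affine and have the same zero set. Thus $z'_{j'_O}=\lambda_Oz_j$ there, with $\lambda_O\ne0$.

For adjacent orthants $O,O'$, the two panels share a $(d-2)$-dimensional subset of a first-layer hyperplane. Lemma 14(2), applied to $\eta$, gives $j'_O=j'_{O'}$. Since $z_j$ is not identically zero on $O\cap O'$, also $\lambda_O=\lambda_{O'}$.

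Consequently $z'_{j'}=\lambda z_j$ near $x$. The pair $(j',\lambda)$ is unique by Lemma 14(2), so it is constant along the sheet $\Gamma$ through $x$. Now $\Gamma$ is connected, closed, and open in $B'_{j'}$, hence a sheet of $\eta$. Comparing gradient jumps at a point of $\Gamma$ where no other preactivation vanishes gives $v_j=|\lambda|v'_{j'}$.

*Active sets.* Let $U$ be a component of $\mathbb R^d\setminus X$. It meets no sheet, so the set of active second-layer neurons of $\eta$ is constant on $U$. Suppose that this set is nonempty. Since $f_\eta$ is constant on $U$, (G3) forces all $\ell'_i\le0$ on $U$. Then $U\ne\mathbb R^d$, and a boundary point of $U$ lies on a sheet while all $\ell'_i\le0$. This violates (G2). Thus $X'\subseteq X$, and symmetry gives equality. ∎

### A.3 Constructing Generic Parameters

Put $\hat a_i=(a_i,t_i)$, $\hat a_0=(0,1)$ and $w_{j0}=b_j$. Let $D_S$ be the diagonal projection onto the coordinates in $S$. Call $\theta$ *strongly generic* if it satisfies two rank conditions.

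- **(R1)** Let $I,S\subseteq\{0,\dots,n_1\}$ be disjoint and $J\subseteq[n_2]$, with $|J|\le|S|$ and $|I|+|J|\le d+1$. Then the vectors $\hat a_i$ $(i\in I)$ and $\sum_{i\in S}w_{ji}\hat a_i$ $(j\in J)$ are independent.
- **(R2)** For $J\subseteq[n_2]$ and $S\subseteq[n_1]$, the matrices $W^{(3)}D_J$ and $W^{(3)}D_JW^{(2)}D_SW^{(1)}$ have ranks $\min\{m,|J|\}$ and $\min\{m,|J|,|S|,d\}$.

**Lemma 16.** *Strongly generic parameters are generic, both in our sense and in that of GGM. Their complement is a proper algebraic set. Given rational $\theta$ and $\rho>0$, one can compute in deterministic polynomial time a strongly generic parameter within entrywise distance $\rho$ of $\theta$.*

*Proof.* Condition (R2) gives (G3). Taking $0\in I$ in (R1) gives (G1) and the maximal rank of $W^{(1)}$ and of every $W^{(2)}D_SW^{(1)}$.

For (G2), let $I,J$ index the preactivations vanishing at $x$, and let $S=\{i:\ell_i(x)>0\}$. The vectors associated with $(I,S\cup\{0\},J)$ in (R1) are orthogonal to $(x,1)$, so their span does not contain $\hat a_0$. Applying (R1) to subfamilies gives first $|I|+\min\{|J|,|S|+1\}\le d$, and then $|J|\le|S|$. Now (R1) for $(I\cup\{0\},S,J)$ gives (G2). We have also obtained supertransversality and maximal rank of the masked products, which are the two requirements of GGM.

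Next consider the parameter $\theta^*$ given by
$$\hat a_i=(i,i^2,\dots,i^d,1),\qquad w_{ji}=\tau^{ij},\qquad (v_j)_r=\tau^{rj},\qquad c=0.$$
By the rearrangement inequality, the minor of $(\tau^{ij})$ with rows $j_1<\dots<j_s$ and columns $i_1<\dots<i_s$ has degree $\sum_rj_ri_r$ in $\tau$.

For (R1), let $T$ consist of the $|J|$ largest elements of $S$. Choose coordinates on which the Vandermonde vectors $\hat a_i$, $i\in I\cup T$, have a nonzero minor. Expand the corresponding minor in (R1) by Cauchy–Binet over the $|J|$-subsets of $S$. The term of $T$ has strictly largest degree, so this minor is a nonzero polynomial in $\tau$.

The minors of $W^{(3)}$ are nonzero polynomials by the degree formula. For the product in (R2), let $s$ be the required rank and expand its leading $s\times s$ minor twice. The term using the $s$ largest elements of both $J$ and $S$ has strictly largest degree.

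All these polynomials have integer coefficients of size $2^{\operatorname{poly}(N)}$. By Cauchy's root bound, one value $\tau=2^{\operatorname{poly}(N)}$ exceeds all their roots. Then $\theta^*$ is strongly generic and has polynomial bit size.

Finally, along $(1-\epsilon)\theta+\epsilon\theta^*$, each chosen minor is a polynomial in $\epsilon$ that is nonzero at $1$. After clearing denominators, its coefficients are integers of size $2^{\operatorname{poly}(N)}$. None of these polynomials has a root in a common interval $(0,2^{-\operatorname{poly}(N)}]$. Choose $\epsilon$ in this interval small enough for $\rho$. ∎

## B Fibers for Arbitrary Widths

### B.1 Explicit Description of the Fibers

**Lemma 17.** *Let $\mathcal H$ be a finite set of hyperplanes. If $g$ is shallow at every point, using only hyperplanes from $\mathcal H$, then $g$ is shallow with hyperplanes from $\mathcal H$.*

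*Proof.* At $x\in H$, the local coefficient of $|\ell_H|$ is uniquely determined by the gradient jump. It is locally constant on $H$, hence equal to a constant $\gamma_H$. The function $g-\sum_H\gamma_H|\ell_H|$ is locally affine, hence affine. ∎

*Proof of Theorem 5.* Let $\eta\in\tilde{\mathcal S}(\theta)$. By Theorem 3, we can relabel and rescale it so that $\ell'_i=\pm\ell_i$ for visible $H_i$, and $\|v'_j\|=1$ for all $j$. Its other hyperplanes miss $X$, and each factor $\lambda$ is a sign $o_\Gamma$. Let $\pi(\Gamma)$ be the neuron of $\eta$ containing $\Gamma$, and put $\sigma_i=\operatorname{sign}\ell'_i$ and $s_j=\operatorname{sign}z'_j$.

This is a type. Conditions (K1) and (K5) hold by construction. Condition (K2) follows from Theorem 3, and (K3) and (K4) follow from $f_\eta=f_\theta$ near $x_i$ and $x_0$.

Conversely, let $\eta\in K_\delta$, not necessarily generic.

*Step 1: agreement near sheets.* Let $j=\pi(\Gamma)$ and $h=z'_j-o_\Gamma z_\Gamma$. By (K1), the only hyperplanes of either parameter that meet $\Gamma$ are the $H_i$ with $i\in C_\Gamma$. By (K2), the coefficient of each such $|\ell_i|$ in $h$ is zero. Thus $h$ is affine near every point of $\Gamma$. It vanishes near $x_\Gamma$, so by connectedness it vanishes near all of $\Gamma$.

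*Step 2: $s_jz'_j\ge0$ wherever $s_j$ is defined.* Let $R$ be a region of $\eta$. If no sheet assigned to $j$ meets $R$, then $s_j$ is constant on $R$, and (K5) gives the claim.

Otherwise, let such a sheet $\Gamma$ meet $R$ at $x$. The zero set of $z'_j$ in $R$ is convex. By Step 1, $\Gamma\cap R$ is open and closed in it, so the two sets coincide. Other sheets assigned to $j$ consist of zeros of $z'_j$ and are disjoint from $\Gamma$, so they miss $R$. Thus $s_j$ is constant on each convex set $R\cap\{\pm z'_j>0\}$. Each of these sets, if nonempty, accumulates at $x$. Near $x$ we have $s_j=\operatorname{sign}z'_j$ by Step 1, which proves the claim.

*Step 3: the difference vanishes.* By Step 2, away from its assigned sheets, $[z'_j]_+$ is locally $0$ or $z'_j$. Near an assigned sheet, Step 1 gives
$$v'_j[z'_j]_+-v_\Gamma[z_\Gamma]_+\in\{0,\,-v_\Gamma z_\Gamma\}.$$
The sheets through a point belong to distinct neurons of $\theta$ and are assigned to distinct neurons of $\eta$. Pairing these neurons shows that $g=f_\eta-f_\theta$ is shallow at every point, using only first-layer hyperplanes. By Lemma 17, $g$ is shallow.

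Outside $X$, both networks are constant, by Step 2. Hence $g$ has coefficient zero on every hyperplane that misses $X$. By (K3), it has coefficient zero on the visible hyperplanes. So $g$ is affine, and (K4) gives $g=0$. ∎

### B.2 Identifiability Among All Parameters

*Proof of Theorem 7.* For part 1 we use a dimension count of a kind familiar from rigidity theory (Connelly, 2005). Grillo and Montúfar (2026) also pass from generic to arbitrary competitors, for an open set of parameters.

Let $\Sigma$ be the set of parameters in which every hidden neuron has an incoming vector, including its bias, of norm one. Put $D=\dim\Sigma$ and $\Sigma_0=\Sigma\setminus\tilde\Theta_{\mathcal A}$. Genericity is invariant under rescaling, so Lemma 16 gives $\dim\Sigma_0<D$.

Every nongeneric parameter computes the same function as an element of $\Sigma_0$. Indeed, going layer by layer, replace each zero incoming vector by a unit vector and set the outgoing weights of that neuron to zero. The parameter stays nongeneric and can now be rescaled into $\Sigma$.

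Let $Y\subseteq\Sigma\cap\tilde\Theta_{\mathcal A}$ consist of the non-identifiable parameters whose generic fiber is one class. The set
$$\{(\theta,\eta)\in Y\times\Sigma_0: f_\theta=f_\eta\}$$
projects onto $Y$. Its projection to $\Sigma_0$ has fibers of size at most $n_1!\,n_2!$. All these sets are semi-algebraic by Tarski–Seidenberg. Semi-algebraic maps do not increase dimension, and those with finite fibers preserve it (Bochnak et al., 1998). Hence $\dim Y\le\dim\Sigma_0<D$. The rescalings of $Y$, together with the nongeneric parameters, lie in a proper algebraic set. This proves part 1.

For part 2, if $z_j<0$ everywhere, replace $v_j$ by zero. If $z_j>0$ everywhere, add $1$ to $b_j$ and subtract $v_j$ from $c$. Both changes preserve the function and give an inequivalent parameter.

Now suppose that $X$ misses a closed half-space $L$ bounded by $H_i$. The piecewise linear function $\max_jz_j$ is negative on $L$ and attains its supremum there, say $-\mu<0$. By Lipschitz continuity, for small $|t|$ it is at most $-\mu/2$ on $L_t=L\cup\{|\ell_i|\le|t|\}$.

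Replace $\ell_i$ by $\ell_i+t$. If $\ell_i>0$ on $X$, also replace each $b_j$ by $b_j-tw_{ji}$. Then $z_j$ is unchanged outside $L_t$ and changes by at most $|tw_{ji}|$ inside it. For small $t\ne0$, the function is preserved and the hyperplane arrangement changes.

Part 3 follows from part 1 and Theorem 5. ∎

## C Symmetries Beyond the Bottleneck

*Proof of Proposition 8.* We may assume $\|v_j\|=1$.

*The listed parameters lie in the fiber.* We first show that (2) is equivalent to $o_jz_jz'_j\ge0$ everywhere. Necessity of (2) is clear. For sufficiency, consider a region $R$.

If $R$ meets $B_j$, it lies in no $H_i^+$ with $j\in J_i$, so $z'_j=o_jz_j$ on $R$. Otherwise $z_j$ has a constant sign $s$ on $R$. By (G1), each node $q$ of $R$ either has $sz_j(q)>0$ or is an unbounded edge on which no first-layer neuron is active. In the latter case $z'_j(q)=0$. Thus (2) gives $o_jsz'_j\ge0$ at all nodes of $R$, and hence on $R$.

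Under this sign condition,
$$[z'_j]_+=[o_jz_j]_++\sum_{i:\,j\in J_i^F}u_{ji}[\ell_i]_+ .$$
Using $[-z]_+=[z]_+-z$, for any output bias $c'$ the output therefore changes by
$$\sum_i\Bigl(\sum_{j\in J_i^F}u_{ji}v_j-\sum_{j\in F}w_{ji}v_j\Bigr)[\ell_i]_++c'-c-\sum_{j\in F}b_jv_j.\tag{5}$$
This vanishes for $\theta_{F,u}$ with $u\in Q_F$.

*The list is complete.* Let $\eta\in\tilde{\mathcal S}(\theta)$ be normalized as in Theorem 5, and put $E=\{i:\ell'_i=-\ell_i\}$. Take a sheet $\Gamma\subseteq B_j$, with $z'_{j'}=oz_j$ near $\Gamma$. It meets an edge, so it misses at most $n_1-d+1\le d-1$ hyperplanes.

For $i\in C_\Gamma$ we have $w'_{j'i}=ow_{ji}$. For $i\notin C_\Gamma$, there is a constant $\kappa_i$ with $w'_{j'i}[\ell'_i]_+-ow_{ji}[\ell_i]_+=\kappa_i\ell_i$ near $\Gamma$. Consequently,
$$0=-o\sum_{i\in E\cap C_\Gamma}w_{ji}\ell_i+\sum_{i\notin C_\Gamma}\kappa_i\ell_i+b'_{j'}-ob_j .$$
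Condition (G1), with $I=[n_1]\setminus C_\Gamma$, gives $E\cap C_\Gamma=\emptyset$. It then gives $\kappa_i=0$ for all $i\notin C_\Gamma$, and so $b'_{j'}=ob_j$. If $i\in E\setminus C_\Gamma$, exactly one of the two terms defining $\kappa_i$ is nonzero, a contradiction. Thus $E=\emptyset$, and
$$b'_{j'}=ob_j,\qquad w'_{j'i}=ow_{ji}\quad\text{whenever }\Gamma\cap H_i^+\ne\emptyset.\tag{6}$$

Since the $|b_j|$ are distinct, a neuron of $\eta$ carries sheets of at most one neuron of $\theta$. Every neuron of $\theta$ has a sheet, so the neurons correspond bijectively. Relabel so that $B'_j=B_j$ and $v'_j=v_j$. Since $b_j\ne0$, all sheets of $B_j$ have the same sign $o_j$.

By (6), $z'_j=o_jz_j+\sum_iu_{ji}[\ell_i]_+$, with $u_{ji}=0$ for $j\notin J_i$. Every component of the complement of $B_j$ accumulates on $B_j$, so $o_jz_jz'_j\ge0$ everywhere. Hence (2) holds and (5) vanishes. The functions $1,[\ell_1]_+,\dots,[\ell_{n_1}]_+$ are linearly independent, so $\eta=\theta_{F,u}$ with $u\in Q_F$.

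*Inequivalence and dimension.* All listed parameters have the same $\ell_i$, $v_j$ and $|b_j|$. A permutation and rescaling between two of them must therefore be the identity. Their biases then determine $F$, and their weights determine $u$. Finally, for $F=\emptyset$, each inequality in (2) is either strict at $u=0$ or reads $0\ge0$ for all $u$. Thus $Q_\emptyset$ has the dimension of the solution space of (1). ∎

*Proof of Theorem 9.* Enlarge the exceptional set of Theorem 7 so that, outside it:

- the numbers $\|v_j\||b_j|$ are nonzero and distinct;
- any $\min\{m,n_2\}$ of the $v_j$ are independent;
- $\sum_{j\in F}w_{ji}v_j\notin\operatorname{span}\{v_j:j\in J\}$ for every $i$ and all disjoint $F,J$ with $F\ne\emptyset$ and $|J|<m$.

If some $z_j$ has constant sign or some hyperplane is hidden, then one of conditions 1–3 holds, and Theorem 7(2) applies. Otherwise Proposition 8 applies. By Theorem 7(1), $\theta$ is then identifiable exactly when $Q_\emptyset=\{0\}$ and every other $Q_F$ is empty.

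The dimension formula gives $Q_\emptyset\ne\{0\}$ exactly under condition 1 or 4. If both fail, then $|J_i|\le m$ and $J_i^F=J_i\setminus F$. For nonempty $F$, (1) is solvable exactly when $|J_i\setminus F|=m$ for all $i$, and its solution is then unique. This leaves condition 5. ∎

*Proof of Example 10.* An affine change of input and a rescaling bring any nearby first layer back to (3). It therefore suffices to perturb the later layers.

Write $y_i=[\ell_i]_+$. On $H_1$ we have $y_2\le1+y_3+y_4$, so $z\le-1-y_3-y_4$. On the other hand, $z>0$ for large $t$ at the points
$$(\ell_1,\dots,\ell_4)=(t,1-t,0,0),\quad(1-t,t,0,0),\quad(t+1,0,t,0).$$
These signs persist under small perturbations. Thus $H_1$ is a wall and the other hyperplanes are visible.

Let $\theta$ be a nearby generic parameter, and let $\eta\in\tilde{\mathcal S}(\theta)$ be normalized as in Theorem 5. By Theorem 3, $v'=v$, $c'=c$ and $z'=z$ on $X$. Dropping the index $j$, we get $w'_i=w_i$ for $i\ge2$. Let $E\subseteq\{2,3,4\}$ index the reversed neurons. Then on $X$,
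$$w'_1[\ell'_1]_+=w_1[\ell_1]_++h,\qquad h=\sum_{i\in E}w_i\ell_i+b-b'.$$
Since $X$ has interior on both sides of $H_1$, we have $\{0,w'_1\ell'_1\}=\{h,h+w_1\ell_1\}$. The only relation among the $a_i$ has coefficients proportional to $(1,1,-1,-1)$, so $h+w_1\ell_1\ne0$. Thus $h=0$, which gives $E=\emptyset$ and $b'=b$. The displayed identity now makes $\ell'_1$ a positive multiple of $\ell_1$, so $\eta\sim\theta$. Theorem 7(1) finishes the proof. ∎

## D Complexity of Equivalence and Identifiability

### D.1 Computing Sheets

**Lemma 18.** *Let $\theta$ be generic. If row $j$ of $W^{(2)}$ has at least $k+2$ negative entries, then $\{z_j<0\}$ is connected and meets every $H_i$. The same holds with the signs reversed.*

*Proof.* Let $I_+$ index the positive entries, so $|I_+|\le d-2$. The map $x\mapsto(\ell_i(x))_{i\in I_+}$ is onto, and its level sets $L$ have dimension at least two. On each $L$, the function $z_j$ is concave. It is unbounded below on every line in $L$, because the normals span $\mathbb R^d$.

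Hence $L\cap\{z_j\ge0\}$ is a closed convex set containing no line. Its complement in $L$ is nonempty and connected, as $\dim L\ge2$. An open set that meets every level set of an affine surjection in a nonempty connected set is connected. Finally, each $H_i$ contains a line in some $L$. ∎

**Lemma 19.** *For generic $\theta$, one can list in time $2^{O(k)}\operatorname{poly}(N)$, for every sheet $\Gamma$, its neuron, the set $C_\Gamma$, and a point of $\Gamma$ of polynomial bit size.*

*Proof.* Fix $j$.

*Case $n_1\le2k+2$.* Enumerate the $2^{O(k)}$ edges. By Lemma 14, $z_j$ has at most one zero on each, and these zeros are the vertices of its panels. Join two zeros if no $\ell_i$ has strictly opposite signs at them. The segment between joined zeros lies in $B_j$. Conversely, all vertices of a panel are joined, and intersecting panels share a face and hence a vertex. The components of this graph thus correspond to the sheets. A hyperplane meets a panel in a face, so it meets a sheet exactly when it contains one of the corresponding vertices.

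*Case $n_1\ge2k+3$.* Replacing $z_j$ by $-z_j$ if necessary, assume that at least $k+2$ weights are negative. By Lemmas 18 and 14(1), $\{z_j\le0\}$ is connected.

Let $K$ be a component of $\{z_j\ge0\}$. Let $K'$ be the union of $\{z_j\le0\}$ and all the other components. Both are closed connected polyhedral sets, and together they cover $\mathbb R^d$. By Mayer–Vietoris, $K\cap K'=K\cap B_j$ is connected. So the sheets are exactly these sets $K\cap B_j$.

Every $H_i$ contains a point where $z_j<0$. It therefore meets $K\cap B_j$ if and only if it meets $K$. A point with $z_j<0$ can be computed on one of the lines in the proof of Lemma 18. The first zero on a segment from $K$ to that point lies on $K\cap B_j$. It remains to find a point of each $K$ and the hyperplanes meeting it.

If at least $k+2$ weights are positive, Lemma 18 gives a single $K$, which meets every hyperplane, and a point of it is found in the same way. Otherwise $|I_+|\le k+1$, and $\{z_j\ge0\}$ is the union over $A\subseteq I_+$ of the closed convex sets
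$$\Bigl\{x:\sum_{i\in A}w_{ji}\ell_i(x)+\sum_{i\notin I_+}w_{ji}[\ell_i(x)]_++b_j\ge0\Bigr\}.$$
Each has a linear description with auxiliary variables $y_i\ge\max\{0,\ell_i(x)\}$. Solving $4^k\operatorname{poly}(N)$ linear programs gives their intersection graph, a point in each nonempty one, and the hyperplanes each meets. ∎

### D.2 The Equivalence Test

*Proof of Theorem 11.* If $n_1<d$, constancy is read from the second-layer signs, and constant functions are compared directly. If neither function is constant, compare the kernels and pass to the quotient using Lemma 2.

Now let $n_1\ge d$. Apply Lemma 19 to both parameters and perform three tests.

*First, compare the visible hyperplanes.* A hyperplane meeting a sheet is visible. On any other hyperplane, all $z_j$ have constant sign, so one evaluation decides visibility.

*Second, compare the sheets.* For each sheet $\Gamma$ of $\theta$, search for $j'$ and $\lambda\ne0$ such that $v_\Gamma=|\lambda|v'_{j'}$ and the shallow function $h=z'_{j'}-\lambda z_\Gamma$ has two properties: it vanishes near the listed point, and its coefficient at each $H_i$, $i\in C_\Gamma$, is zero. For each $j'$, these two properties are linear equations with at most one solution $\lambda$. Repeat with the parameters exchanged.

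Both tests are necessary by Theorem 3. Suppose that they succeed. The points of $\Gamma$ near which $h$ vanishes form a nonempty open subset of $\Gamma$. At a limit point $x$ of this subset, $z'_{j'}(x)=0$. Every hyperplane of $\eta$ through $x$ is therefore visible, and by the first test it is some $H_i$ with $i\in C_\Gamma$. So $h$ is affine near $x$, and hence zero there. By connectedness, $h$ vanishes near all of $\Gamma$.

The parameters thus have the same sheets with matching preactivations. Pairing neurons as in Step 3 of the proof of Theorem 5 and applying Lemma 17, we see that $g=f_\eta-f_\theta$ is shallow, using only their first-layer hyperplanes.

*Third, test whether $g=0$.* Choose a line that meets these hyperplanes in distinct points. Its base point, and then its direction, must avoid polynomially many hyperplanes. Both can be found among polynomially many integer points of the moment curve. Along this line the networks have polynomially many pieces, which we compare. If $g$ vanishes there, all its gradient jumps vanish and it is affine. Evaluating it at $d+1$ affinely independent points finishes the test. ∎

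### D.3 Hardness of Equivalence

*Proof of Theorem 12.* Inequivalent networks differ at a rational point of polynomial bit size, so the problem lies in coNP.

We reduce from *positivity*: does a given scalar network $g$ with one hidden layer take a positive value? Standard bounds for linear programs give $\Lambda=2^{\operatorname{poly}(N)}$ such that, if it does, then $g(x)\ge1/\Lambda$ at some point with $\|x\|_\infty\le\Lambda$. Put
$$G=2\Lambda g-1-\sum_{r=1}^d\bigl([x_r-\Lambda]_++[-x_r-\Lambda]_+\bigr).$$
If $g$ takes a positive value, then $G\ge1$ somewhere. Otherwise,
$$G(x)\le-\frac{1+\|x\|_\infty}{\Lambda+1}\qquad\text{for all }x.$$
Changing each parameter of $G$ by at most $\rho\le1$ changes $G(x)$ by at most $2^{\operatorname{poly}(N)}\rho(1+\|x\|_\infty)$. For a suitable $\rho=2^{-\operatorname{poly}(N)}$, this does not affect whether $G$ takes a positive value.

Apply Lemma 16 to the network $[G]_+$ to obtain $\theta$. Repeat with the output weights and bias of $g$ set to zero to obtain $\eta$. Set both final biases to zero, which does not affect genericity. Then $f_\eta=0$, and $f_\theta=0$ exactly when $g\le0$. The reduction preserves $d$ and adds $2d$ first-layer neurons.

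For a 3-CNF formula with $d$ variables and $M$ clauses, each on three distinct variables, we use a gadget of the kind in Stargalla et al. (2025):
$$g(x)=\tfrac12-\sum_{r=1}^d\bigl||x_r|-1\bigr|-\sum_{(L_1\vee L_2\vee L_3)}[-L_1-L_2-L_3-1]_+ .$$
Here a literal is read as $x_r$ or $-x_r$. This network has $4d+M$ neurons, and $g=\frac12$ at a satisfying assignment in $\{\pm1\}^d$. Conversely, if $g(x)>0$, the first sum is less than $\frac12$. A clause violated by $\operatorname{sign}x$ would then contribute more than $\frac32$ to the second sum. So $\operatorname{sign}x$ is satisfying.

This proves coNP-hardness, with $k=5d+M$. Under ETH, 3-SAT cannot be solved in time $2^{o(d+M)}$ (Impagliazzo et al., 2001), which gives the first lower bound. Under ETH, positivity cannot be decided in time $\varphi(d)N^{o(d)}$ (Froese et al., 2026), which gives the second. ∎

### D.4 Hardness of Identifiability

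*Proof of Theorem 13.* We use the following NP-complete form of Subset Sum: given nonzero integers $\beta_5,\dots,\beta_{n_2}$, does a nonempty subfamily sum to zero?

*Construction.* Use the first layer (3), all $v_j=1$, and $c=0$. Write $y_i=[\ell_i]_+$. Pair $1$ with $2$ and $3$ with $4$. For $i\in[4]$, let $\bar i$ be its partner and let $r,r'$ be the other two indices. Start from
$$z_i=2+\tfrac12y_i-y_{\bar i}+2y_r+2y_{r'}\quad(i\le4),\qquad z_j=\beta_j(y_1-y_2)\quad(j\ge5).$$
Perturb each second-layer weight and bias by at most $\rho=1/(100n_2)$. Assume for now that the resulting $\theta$ is generic and that the $|b_j|$ are nonzero and distinct.

*The sets $J_i$.* We have $\ell_i+\ell_{\bar i}=\ell_r+\ell_{r'}\pm1$. Hence $y_{\bar i}\le1+y_r+y_{r'}$ on $H_i^+$. For $i\le4$ and any real $t$, it follows that
$$z_i+ty_i\ \ge\ (1-2\rho)(1+y_r+y_{r'})+\bigl(\tfrac12-\rho+t\bigr)y_i\quad\text{on }H_i^+.\tag{7}$$
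In particular, $z_i>0$ on $H_i^+$, and $\theta$ is non-hiding.

On the ray $\ell_r=\ell_{r'}=0$, $\ell_{\bar i}\ge0$, the function $z_i$ starts positive and tends to $-\infty$. So $B_i$ meets the other three half-spaces. For $j\ge5$, the function $z_j$ has opposite signs at
$$(\ell_1,\dots,\ell_4)=(3,1,\tfrac32,\tfrac32)\quad\text{and}\quad(1,3,\tfrac32,\tfrac32),$$
so $B_j$ meets all four half-spaces. Thus $J_i=\{i\}$, and Proposition 8 applies.

*The polyhedra $Q_F$.* If $F$ contains some $i\le4$, then $J_i^F=\emptyset$, and (1) contradicts (G3). Otherwise, (1) gives $u_{ii}=\sum_{j\in F}w_{ji}$. With $\beta=\sum_{j\in F}\beta_j$, the vector $(u_{11},\dots,u_{44})$ is within $1/100$ of $(\beta,-\beta,0,0)$ in each entry.

If $\beta=0$, then (7) shows that (2) holds. If $\beta\ne0$, then $w_{ii}+u_{ii}<0<w_{ii}$ for some $i\in\{1,2\}$. This violates (2) on the unbounded edge where $\ell_3=\ell_4=0$ and $\ell_i\to\infty$. Hence $Q_F$ is a single point for zero-sum subfamilies $F$, and is empty otherwise.

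*Choosing the perturbation.* We need $\theta$ and all candidates $\theta_{F,u}$ with $F\subseteq\{5,\dots,n_2\}$ to be generic. Any four of $\hat a_0,\dots,\hat a_4$ are independent. With the first and last layers fixed, each condition in (R1) and (R2) is therefore ensured by the nonvanishing of a nonzero polynomial of degree at most four in the $M=5n_2$ second-layer entries. The same is true of the conditions on the $|b_j|$.

The second layer of each candidate is an invertible linear image of that of $\theta$, with coefficients in $\{0,\pm1\}$. So all our requirements are ensured by the nonvanishing of nonzero polynomials of degree at most four in the perturbation. Their coefficients have polynomial bit size.

Perturb entry number $p\in[M]$ by $\tau^{e_p}$, where
$$e_p=\sum_{h=0}^4p^h(4M^4+1)^h .$$
In base $4M^4+1$, the digits of a sum of at most four $e_p$ are the power sums of their indices. These determine the multiset of indices. Distinct monomials of degree at most four therefore become distinct powers of $\tau$, and each polynomial stays nonzero.

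By Cauchy's bound, one value $\tau=2^{-\operatorname{poly}(N)}\le\rho$ avoids all their roots. The $e_p$ are polynomially bounded, so $\theta$ is computable in polynomial time. The classes in $\tilde{\mathcal S}(\theta)$ now correspond bijectively to the zero-sum subfamilies, including the empty one. There is a single class exactly when the Subset Sum instance has no solution. ∎
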